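# A Short Proof of the Approximation Scheme for PCA with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

PCA WITH OUTLIERS asks for the $r$-dimensional subspace that best fits all but $k$ of $n$ given points in $\mathbb R^d$. Dahiya, Fomin, Panolan and Simonov showed that it has a polynomial-time approximation scheme for every fixed $r$. We give a short proof that uses only elementary linear algebra. It rests on one lemma, proved by maximizing a determinant: a signed sum of few rank-one matrices formed from the input suffices to tell the points near a subspace from those far from it. The resulting scheme is deterministic and runs in time $n^{\mathcal O(r/\varepsilon^2)}d^{\mathcal O(1)}$. The same lemma yields faster, deterministic versions of their exact algorithms for $\alpha$-gap and $\alpha$-heavy instances.

## 1. Introduction

**Problem statement.** Principal component analysis (PCA) finds the $r$-dimensional linear subspace minimizing the sum of squared distances to a set of points. One corrupted point can ruin the answer, so it is natural to let the algorithm discard some of the points. Writing the points as the rows of a matrix gives the following problem.

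> PCA WITH OUTLIERS
>
> *Input:* A matrix $A\in\mathbb R^{n\times d}$ and integers $r,k$.
>
> *Task:* Find $L,N\in\mathbb R^{n\times d}$ minimizing $\|A-L-N\|_F^2$, where $L$ has rank at most $r$ and at most $k$ rows of $N$ are non-zero.

The main theorem of (Dahiya et al., 2021), their Theorem 1.1, gives a $(1+\varepsilon)$-approximation in time $n^{\mathcal O(r\log r/\varepsilon^2)}d^{\mathcal O(1)}$. Their proof applies the ridge leverage score sampling theorem of (Cohen et al., 2017), which relies on matrix concentration, to the unknown inliers. It then guesses both the sampled rows and their approximate scores. The aim of this paper is a proof that needs no sampling theorem and has no weights to guess.

**Our results.** We prove their theorem with a slightly better running time. As usual, the bound concerns $\varepsilon\le1$, and for larger $\varepsilon$ one runs the algorithm with $\varepsilon=1$.

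**Theorem 1.1.** *For every $\varepsilon\in(0,1]$, a deterministic algorithm computes a $(1+\varepsilon)$-approximate solution to* PCA WITH OUTLIERS *in time $n^{\mathcal O(r/\varepsilon^2)}d^{\mathcal O(1)}$.*

Dahiya et al. also solve the problem exactly under either of two assumptions.

**Definition 1.1** (Dahiya et al., 2021)**.** Let $\alpha>0$. For an optimal solution $(L,N)$, let $O$ index the non-zero rows of $N$, and let $I=[n]\setminus O$. Let $c_i$ be the squared distance from the $i$-th row of $A$ to the solution subspace $V^*$, which contains the rows of $L$. The instance is *$\alpha$-gap* if some optimal solution satisfies
$$c_i>(1+\alpha)c_j\quad\text{for all } i\in O,\ j\in I.$$
It is *$\alpha$-heavy* if some optimal solution satisfies
$$c_i>(1+\alpha)\sum_{j\in I}c_j\quad\text{for all } i\in O.$$

For constant $\alpha$ and failure probability $\delta$, their Theorems 1.2 and 1.3 give randomized algorithms for these two classes. With $b=\log k+\log\log n$, and up to factors polynomial in $n+d$, the respective running times are
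$$2^{\mathcal O(rb(r+\log n+\log(1/\delta)))}\qquad\text{and}\qquad 2^{\mathcal O(r^2b(b+\log(1/\delta)))}.$$
The proofs combine hashing, Gaussian sketches and real algebraic geometry. The lemma behind Theorem 1.1 strengthens both results without these tools.

**Theorem 1.2.** *For constant $\alpha>0$, every $\alpha$-gap instance can be solved exactly and deterministically in time $n^{\mathcal O(r)}d^{\mathcal O(1)}$.*

**Theorem 1.3.** *For constant $\alpha>0$, every $\alpha$-heavy instance can be solved exactly and deterministically in time $(2rk)^{\mathcal O(r)}(n+d)^{\mathcal O(1)}$.*

**Related work.** (Simonov et al., 2019) solve the general problem exactly in time $n^{\mathcal O(rd)}$ by listing candidate inlier sets and running PCA on each. We follow the same plan, and we take from (Dahiya et al., 2021) the idea of enumerating a few input rows. Simonov et al. also show that, under the Exponential Time Hypothesis, no constant-factor approximation runs in time $f(d)n^{o(d)}$. Since $r\le d$, the exponent in Theorem 1.1 cannot then be made sublinear in $r$. (Bhaskara & Kumar, 2018) give bicriteria algorithms, and (Deshpande & Pratap, 2020) give approximations under an assumption on the input.

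The only earlier proof of the approximation scheme that we know of is that of Dahiya et al. One could try to remove the factor $\log r$ from it using the $\mathcal O(r/\varepsilon^2)$-row sketches of (Cohen et al., 2015, Theorem 15). Those sketches rest on the sparsification method of (Batson et al., 2012), so this would trade one substantial theorem for another. Our proof never approximates the covariance matrix of the inliers.

The ingredients of our argument have precedents. Maximizing a determinant and examining single-point changes is the classical method of D-optimal design (Kiefer & Wolfowitz, 1960; Fedorov, 1972); see (Madan et al., 2019) for a modern analysis. In metric learning, (Davis et al., 2007) use a log-determinant objective with rank-one terms of both signs to enforce upper and lower bounds on distances. Ellipsoids and regularized quadratic forms serve as proxies for subspaces in (Gao et al., 2025) and (Esfandiari et al., 2024). The preprocessing for Theorem 1.3 combines a variant of the scores of (Cohen et al., 2017) with peeling in the style of (Agarwal et al., 2008). We have not found our main lemma, Lemma 3.1, in the literature.

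## 2. Preliminaries

We write $a_1,\dots,a_n\in\mathbb R^d$ for the rows of $A$, viewed as column vectors. We assume $1\le r\le d$ and $1\le k<n$, since the other cases are trivial or are ordinary PCA. The identity matrix is $\mathrm{Id}$, and $H\succ0$ means that $H$ is symmetric positive definite. As in the earlier work, we count operations on real numbers and treat SVD, and hence symmetric eigendecomposition, as a polynomial-time primitive.

**Inlier sets.** For $J\subseteq[n]$, let
$$\operatorname{cost}(J)=\min_{\dim V\le r}\ \sum_{j\in J}\operatorname{dist}^2(a_j,V).$$
PCA computes a minimizer $V$, and $\operatorname{cost}(J)$ is the sum of all but the $r$ largest eigenvalues of $\sum_{j\in J}a_ja_j^T$.

If $|J|\ge n-k$, we obtain a solution of value $\operatorname{cost}(J)$ by placing the projections onto $V$ of the rows in $J$ into $L$, and the other rows into $N$. Conversely, any solution $(L,N)$ has value at least $\operatorname{cost}(J)$, where $J$ indexes any $n-k$ zero rows of $N$. So the optimum is $\mathrm{OPT}=\min_{|J|=n-k}\operatorname{cost}(J)$, and it suffices to output a set $J$.

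**Two matrix facts.**

**Proposition 2.1.** *Let $H\succ0$, $a\in\mathbb R^d$, $\beta\in\mathbb R$ and $q=a^TH^{-1}a$. Then $\det(H+\beta aa^T)=(1+\beta q)\det H$, and $H+\beta aa^T\succ0$ if and only if $1+\beta q>0$.*

*Proof.* Put $v=H^{-1/2}a$. Then $H+\beta aa^T=H^{1/2}(\mathrm{Id}+\beta vv^T)H^{1/2}$, and the middle factor has eigenvalues $1+\beta q,1,\dots,1$. □

**Proposition 2.2.** *Let $H\succ0$, let $P$ be an orthogonal projection of rank at most $r$, and let $Q=\mathrm{Id}-P$. Then $\operatorname{tr}\big((H-\mathrm{Id})(H^{-1}-Q)\big)\le r$.*

*Proof.* Expanding both sides shows that
$$(H-\mathrm{Id})(H^{-1}-Q)=P-H^{-1}P-(H+H^{-1}-2\,\mathrm{Id})\,Q .$$
Since $x+1/x\ge2$ for $x>0$, each subtracted term is a product of two positive semidefinite matrices, and so has non-negative trace. Finally, $\operatorname{tr}P\le r$. □

## 3. The Approximation Scheme

We first list a family of sets that contains, for every subspace and every threshold, approximately the set of points within that threshold of the subspace. Two members of the family then give a good inlier set.

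### 3.1. Separating Near Points from Far Points

Given $\eta\in(0,1]$, put $t=2+\lceil4/\eta\rceil$ and $m=r(t+2)^2$. The family $\mathcal F_\eta$ is built as follows.

1. Enumerate all matrices $M$ that are sums of at most $m$ terms of the form $\pm a_ja_j^T$, with repetitions allowed.
2. For each $M$, sort the indices $i\in[n]$ by increasing *score* $\lambda_{\max}(t\,a_ia_i^T-M)$, breaking ties by index.
3. Put all $n+1$ prefixes of each sorted list into $\mathcal F_\eta$.

**Running time.** There are at most $(2n+1)^m$ matrices, and $m\le81r/\eta^2$. Thus $\mathcal F_\eta$ has size $n^{\mathcal O(r/\eta^2)}$ and is computed in time $n^{\mathcal O(r/\eta^2)}d^{\mathcal O(1)}$.

**Correctness of the construction.**

**Lemma 3.1.** *Let $V$ be a subspace of dimension at most $r$, let $c_i=\operatorname{dist}^2(a_i,V)$, and let $\tau>0$. Then some $T\in\mathcal F_\eta$ satisfies*
$$\{i: c_i\le\tau\}\ \subseteq\ T\ \subseteq\ \{i: c_i<(1+\eta)\tau\}.$$

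*Proof.* Scaling all points by a common factor does not change $\mathcal F_\eta$, so we may assume $\tau=1/(t+2)$. Call $i$ *near* if $c_i\le\tau$, and *far* if $c_i\ge(1+\eta)\tau$. Set $\sigma_i=1$ for near indices and $\sigma_i=-1$ for far ones. By the choice of $t$ we have $(1+\eta)\tau\ge1/(t-2)$, so in both cases
$$\sigma_ic_i\le\frac{\sigma_i}{t+2\sigma_i}.\tag{1}$$

For a multiset $S$ of near and far indices, define
$$H_S=\mathrm{Id}+\sum_{i\in S}\sigma_ia_ia_i^T,\qquad \Phi(S)=\frac{\det H_S}{\prod_{i\in S}(1+\sigma_i/t)},$$
where sums, products and sizes count multiplicity. Call $S$ *admissible* if $|S|\le m$ and $H_S\succ0$. There are finitely many admissible multisets, and the empty one is among them. Choose an admissible $S$ that maximizes $\Phi(S)$ and, subject to this, maximizes $|S|$. Write $H=H_S$ and $q_i=a_i^TH^{-1}a_i$.

*Deleting an index shows that $|S|<m$.* Every $i\in S$ satisfies
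$$(1-\sigma_iq_i)(1+\sigma_i/t)\le1 .$$
This is clear if $1-\sigma_iq_i\le0$. Otherwise, by Proposition 2.1, deleting one copy of $i$ keeps $S$ admissible and multiplies $\Phi$ by the left-hand side.

Rearranging gives $\sigma_iq_i\ge\sigma_i/(t+\sigma_i)$. Together with (1), this yields
$$\sigma_i(q_i-c_i)\ \ge\ \frac1{(t+\sigma_i)(t+2\sigma_i)}\ \ge\ \frac1{(t+1)(t+2)}.$$
Let $Q$ be the orthogonal projection onto $V^\perp$, so that $c_i=a_i^TQa_i$. Summing over $S$ and applying Proposition 2.2,
$$\frac{|S|}{(t+1)(t+2)}\le\sum_{i\in S}\sigma_i\,a_i^T(H^{-1}-Q)a_i=\operatorname{tr}\big((H-\mathrm{Id})(H^{-1}-Q)\big)\le r .$$
Hence $|S|\le r(t+1)(t+2)<m$.

*Inserting an index shows that $H$ separates near from far.* Every near or far index $i$ satisfies
$$1+\sigma_iq_i<1+\sigma_i/t .$$
Indeed, if this fails, then $1+\sigma_iq_i>0$. By Proposition 2.1 and $|S|<m$, inserting a copy of $i$ then keeps $S$ admissible and does not decrease $\Phi$, contrary to the choice of $S$. Thus $q_i<1/t$ for near $i$, and $q_i>1/t$ for far $i$.

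The set $T=\{i\in[n]:q_i<1/t\}$ therefore satisfies both inclusions. It remains to see that $T\in\mathcal F_\eta$. The matrix $M=H-\mathrm{Id}$ is enumerated in step 1, and by Proposition 2.1,
$$q_i<1/t\iff H-t\,a_ia_i^T\succ0\iff\lambda_{\max}(t\,a_ia_i^T-M)<1 .$$
So $T$ is a prefix of the list sorted for $M$. □

### 3.2. Proof of Theorem 1.1

The algorithm has three steps.

1. Compute $\mathcal F_\eta$ for $\eta=\varepsilon/3$.
2. For each pair $T_1\subseteq T_2$ in $\mathcal F_\eta$ with $|T_1|\le n-k\le|T_2|$, pick any one set $J$ of size $n-k$ with $T_1\subseteq J\subseteq T_2$.
3. Return the picked set of least cost.

**Running time.** We run PCA at most $|\mathcal F_\eta|^2$ times, so the total time is $n^{\mathcal O(r/\varepsilon^2)}d^{\mathcal O(1)}$.

**Correctness of the algorithm.** Let $V^*$ be an optimal subspace, and let $c_i=\operatorname{dist}^2(a_i,V^*)$. Let $I$ consist of $n-k$ indices with the smallest values $c_i$, so that $\mathrm{OPT}=\sum_{i\in I}c_i$. Put $\tau=\max_{i\in I}c_i$.

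If $\tau=0$, then Lemma 3.1 with a small enough threshold shows that $T_2=\{i:c_i=0\}$ belongs to $\mathcal F_\eta$. The pair $(\emptyset,T_2)$ gives a set of cost $0$.

If $\tau>0$, apply Lemma 3.1 with the thresholds $\tau/(1+\eta)$ and $\tau$ to obtain $T_1$ and $T_2$, respectively. Then
$$T_1\subseteq\{i:c_i<\tau\}\subseteq I\subseteq\{i:c_i\le\tau\}\subseteq T_2,$$
so step 2 picks a set $J$ for this pair. Any $j\in J\setminus I$ lies in $T_2$, and any $i\in I\setminus J$ lies outside $T_1$. Therefore
$$c_j<(1+\eta)\tau<(1+\eta)^2c_i .$$
Since $|J\setminus I|=|I\setminus J|$, we conclude that
$$\operatorname{cost}(J)\le\sum_{j\in J}c_j\le(1+\eta)^2\sum_{i\in I}c_i\le(1+\varepsilon)\,\mathrm{OPT}.$$
This proves Theorem 1.1. □

## 4. Exact Algorithms for α-gap and α-heavy Instances

Let $\eta=\min(\alpha,1)$, and let $O$, $I$, $V^*$ and $c_i$ be as in Definition 1.1. Then $|I|\ge n-k$ and $\operatorname{cost}(I)=\mathrm{OPT}$, so it suffices to list a family of sets that contains $I$. Note that the $\alpha$-heavy inequalities imply the $\alpha$-gap ones.

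### 4.1. α-gap Instances

**Claim 1.** *Under the $\alpha$-gap assumption, for every $K\subseteq[n]$, the family $\mathcal F_\eta$ built from the points indexed by $K$ contains $K\cap I$.*

*Proof.* If $O=\emptyset$, take the prefix $K$. Otherwise let $\tau=\min_{i\in O}c_i/(1+\alpha)>0$. Then $c_j<\tau$ for $j\in I$, and $c_i\ge(1+\eta)\tau$ for $i\in O$. The set given by Lemma 3.1 is thus $K\cap I$. □

Taking $K=[n]$, we see that the cheapest member of $\mathcal F_\eta$ of size at least $n-k$ is optimal. This proves Theorem 1.2.

### 4.2. α-heavy Instances

Here we first confine the outliers to a set whose size does not depend on $n$. We write $G^+$ for the pseudoinverse of $G$.

1. Start with $J=[n]$ and $K=\emptyset$, and repeat the following $k$ times.

   (a) Compute $C=\sum_{j\in J}a_ja_j^T$, $\mu=\operatorname{cost}(J)$ and $G=C+\mu\,\mathrm{Id}$. For $j\in J$, let $\ell_j=a_j^TG^+a_j$.

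   (b) Move every $j$ with $\ell_j\ge1/(2k+2)$ from $J$ to $K$.
2. Build $\mathcal F_\eta$ from the points indexed by $K$.
3. Among the sets $J\cup T$ with $T\in\mathcal F_\eta$ and $|J\cup T|\ge n-k$, return one of least cost.

**Running time.** In each round, $\sum_{j\in J}\ell_j=\operatorname{tr}(G^+C)$ is the sum of $\lambda/(\lambda+\mu)$ over the positive eigenvalues $\lambda$ of $C$. The $r$ largest contribute at most $r$. The others, if there are any, sum to $\mu$ and so contribute at most $1$. A round therefore moves at most $(2k+2)(r+1)$ indices, and $|K|=\mathcal O(rk^2)$. Since $m=\mathcal O(r)$ for constant $\alpha$, the total time is
$$(2|K|+1)^{m}(n+d)^{\mathcal O(1)}=(2rk)^{\mathcal O(r)}(n+d)^{\mathcal O(1)}.$$

**Correctness of the algorithm.**

**Claim 2.** *If $J$ contains an index of $O$ at the start of a round, then that round moves an index of $O$ to $K$.*

*Proof.* Choose $p\in J\cap O$ with the largest $c_p$. By the $\alpha$-heavy assumption, $c_p>0$ and
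$$D:=\sum_{j\in J}c_j\le kc_p+\sum_{j\in I}c_j\le(k+1)c_p .$$
Let $u$ be the unit vector along the component of $a_p$ orthogonal to $V^*$. Then $u^TCu\le D$ because $u\perp V^*$, and $\mu\le D$ by the definition of cost. As $a_p$ lies in the range of $G$, the Cauchy–Schwarz inequality gives
$$c_p=(u^Ta_p)^2\le(u^TGu)\,(a_p^TG^+a_p)\le2D\,\ell_p\le(2k+2)\,c_p\,\ell_p .$$
Hence $\ell_p\ge1/(2k+2)$, and $p$ is moved. □

After $k$ rounds we have $O\subseteq K$, so $I=J\cup(K\cap I)$. By Claim 1, step 3 examines this set. This proves Theorem 1.3.
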